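# Learning a stationary distribution, instance by instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory of length $n$ is drawn from a stationary process on a large, unknown alphabet, with $\alpha$-mixing coefficients that decay exponentially on the time scale $\tau$. We ask whether one estimator can learn the stationary distribution, in total variation, as accurately as an oracle that knows it but must give equal mass to symbols of equal frequency. The available guarantee loses a factor of two. We remove this factor and show that the minimax regret has order $\min\{1,\sqrt{\tau/\log n}\}$. No factor below two is attainable unless $\tau=o(\log n)$, so the required sample size jumps from polynomial to exponential in $\tau$. The hard instances are hidden Markov models. For observed Markov chains the jump disappears: the regret is $O(1/\sqrt{\log(n/\tau^2)})$ almost up to $\tau\asymp\sqrt n$, beyond which no finite factor is attainable. Our method also matches every rule that maps a symbol's own visit times to a probability, whereas an oracle that knows a Markov chain up to relabeling cannot be matched within any constant factor.

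## 1 Introduction

On a large alphabet no estimator learns every distribution accurately, so estimators are compared with an oracle on each instance. This program is well developed for independent samples. Building on Good (1953) and Acharya et al. (2013), Orlitsky and Suresh (2015) showed that Good–Turing estimators compete in Kullback–Leibler divergence with the best *natural* estimator, one that treats symbols of equal frequency alike. Han et al. (2025) obtained the near-optimal regret against an oracle that knows the distribution up to relabeling. In $\ell_1$ distance, Valiant and Valiant (2016) matched the latter oracle up to an additive term that vanishes uniformly over all distributions.

Much less is known under temporal dependence. Pananjady et al. (2024) introduced WingIt, which estimates the stationary missing mass by leaving out a window of the trajectory. Skorski (2026) and Nakul et al. (2026) develop this idea further for scalar functionals. The closest work to ours is Nakul, Muthukumar and Pananjady (2025). They estimate the total stationary mass of every frequency class of an exponentially $\alpha$-mixing process, and deduce an oracle inequality in total variation with approximation factor two. As Valiant and Valiant observed, class totals can indeed lose this factor: a total gives the mean probability in a class, whereas the oracle uses a quantile. The loss matters on large alphabets, where the oracle's own error does not vanish.

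We determine when the oracle itself can be matched from dependent data. The answer depends on more than the speed of mixing. For a sufficiently small fixed additive error, the required trajectory length is as follows.

| Class of processes | Factor $2$ | Any fixed factor in $[1,2)$ |
|---|---|---|
| Exponentially $\alpha$-mixing | $\mathrm{poly}(\tau)$ (Nakul et al., 2025) | $\exp(\Theta(\tau))$ |
| Markov chains | $\widetilde\Theta(\tau^2)$ | $\widetilde\Theta(\tau^2)$ |

### Contributions and organization

- Theorem 1 gives the minimax regret for mixing processes and shows that every factor below two has an exponential price. To our knowledge, no guarantee with a factor below two was known in this setting.
- Theorem 2 shows that Markov chains admit factor one on essentially the whole range where they admit any finite factor.
- Theorem 3 goes beyond frequencies, which are not sufficient statistics under dependence. It gives a stronger oracle that can be matched and one that cannot.

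Our estimators leave out many windows at once and sort them by how often the symbol occurs in them. We combine this with two established ideas: unbiased estimation of an approximating function, and lower bounds from indistinguishable priors (Lepski et al., 1999; Valiant and Valiant, 2011; Wu and Yang, 2016; Han et al., 2018).

Section 2 sets up the problem, Section 3 constructs the estimators, and Section 4 states the results. Section 5 contains the proofs, with supporting lemmas in the appendix.

### Notation

We write $N_x$ for the number of occurrences of $x$ in $X^n=(X_1,\dots,X_n)$, and $\varphi_\zeta$ for the number of symbols with $N_x=\zeta$. The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve universal constants, while $C_c$ depends only on $c$. Throughout, $n$ exceeds a universal constant.

## 2 Background and problem formulation

### 2.1 Model for the stochastic process

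The process $(X_t)$ is stationary, takes values in an unknown finite subset of $\mathbb N$, and has marginal law $\pi$. Its coefficient $\alpha(t)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $i$, $A\in\sigma(X_j:j\le i)$ and $A'\in\sigma(X_j:j\ge i+t)$. For $\tau\ge1$, let $\mathcal P_\tau$ be the class of such processes with
$$\alpha(t)\le e^{-t/\tau}\qquad\text{for all }t\ge1,$$
and let $\mathcal M_\tau$ consist of the Markov chains in $\mathcal P_\tau$.

Since $\alpha\le1/4$, the assumption $\alpha(t)\le\mu\rho^t$ of Nakul et al. (2025) implies ours with $\tau=\max\{1,(1+\log_+\mu)/\log(1/\rho)\}$. A stationary Markov chain with mixing time $t_{\rm mix}$ belongs to $\mathcal M_{2t_{\rm mix}}$.

### 2.2 Competing with natural estimators

A distribution $q$ on $\mathbb N$ is *natural* if $q_x=q_y$ whenever $N_x=N_y$. Infinitely many symbols are unseen, so they receive mass zero. This convention reflects the unknown alphabet: neither the estimator nor the oracle can name an unseen symbol of the support. Define
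$$\mathsf{opt}=\min_{q\text{ natural}}\mathsf{TV}(\pi,q),\qquad 
\mathcal E_c(n,\mathcal P)=\inf_{\widehat q}\ \sup_{P\in\mathcal P}\ \mathbb E\big[\mathsf{TV}(\pi,\widehat q)-c\cdot\mathsf{opt}\big].$$
The oracle sees both $\pi$ and $X^n$. The infimum is over all randomized estimators, natural or not.

Theorem 1 and Lemma 1 of Nakul et al. (2025), applied after padding the alphabet with null symbols, give
$$\mathcal E_2(n,\mathcal P_\tau)\lesssim \sqrt\tau\, n^{-1/6}\log n.\tag{1}$$
We quote (1) for comparison only. No proof below uses it.

We also consider two richer benchmarks. For these we follow Valiant and Valiant (2016) in using $\ell_1$ loss and allowing unnormalized estimates. With $S_x=\{i\le n:X_i=x\}$, put
$$\mathsf{opt}^{\rm loc}=\inf_{\rho}\mathbb E\sum_x|\pi_x-\rho(S_x)|,\qquad 
\mathsf{opt}^{\rm rel}=\inf_{\widetilde q}\sup_\sigma\mathbb E_{\sigma P}\|\sigma\pi-\widetilde q\|_1.$$
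Here $\rho$ maps subsets of $[n]$ to $[0,1]$ with $\rho(\emptyset)=0$, and $\sigma$ ranges over permutations of $\mathbb N$. Both $\rho$ and the estimator $\widetilde q$ may depend on the law $P$.

## 3 Methodology

Since $\mathsf{TV}(\pi,q)=1-\sum_x\min\{\pi_x,q_x\}$, it suffices to estimate the mass of each class after its probabilities have been capped at an arbitrary level.

### 3.1 Blocks, records and labels

For an integer $z$ specified below, set
$$g=\lceil40\tau\log n\rceil,\quad w=gz^5,\quad B=\Big\lfloor\frac n{w+g}\Big\rfloor,\quad B_0=(1-z^{-5})B,\quad m=B_0w.$$
Cut the trajectory into $B$ blocks of length $w$, each followed by a gap of length $g$. Retain the first $\min\{\mathrm{Poi}(B_0),B\}$ blocks, using independent randomness.

The *mark* of $x$ in a block is its number of occurrences there. In Setting C below, the mark also lists their positions within the block if there are at most $\bar\zeta$ of them. The *record* of $x$ is the multiset of its nonzero marks in retained blocks. Let $V_x$ be the size of the record and $\widetilde N_x$ its total count.

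A nonempty record receives a label $\ell_x$ according to the table, or the label $*$ if the stated condition fails. Empty records have no label.

| Setting | $z$ | Label | $D$ |
|---|---|---|---|
| A (mixing) | $\lfloor\log^3n\rfloor$ | $\widetilde N_x$, if $\widetilde N_x\le\bar\zeta:=z$ | $(\log n)/320$ |
| B (Markov) | $\lfloor(n/g^2)^{1/40}\rfloor$ | $\widetilde N_x$, if $V_x\le z$ | $(\log z)/32$ |
| C (visit times) | $\lfloor\log^3n\rfloor$ | the record, if $\widetilde N_x\le\bar\zeta:=\lfloor\frac{\log n}{100\log\log n}\rfloor$ | $(\log n)/320$ |

Settings A and C assume $P\in\mathcal P_\tau$ and $\tau\le\log n$. Setting B assumes $P\in\mathcal M_\tau$ and $n\ge\tau^2\log^3n$, so that $z$ is large and $\log z\asymp\log(n/\tau^2)$.

Let $\mathcal L$ be the set of labels other than $*$. Each $\ell\in\mathcal L$ determines a count. Its *scale* $b_\ell$ is that count rounded up to a power of two. In Settings A and C, we raise $b_\ell$ to $\tau$ if it is smaller. Put $R_\ell=z^2b_\ell$. Our targets are the capped masses
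$$M_\ell(a)=\sum_{x:\ell_x=\ell}\min\{\pi_x,a\},\qquad a\in[0,1].$$

### 3.2 Leaving many windows out

Fix $\ell$ and write $b=b_\ell$. A block containing $x$ exactly $U$ times has *level* $0$ for $x$ if $1\le U\le b$. It has level $j\ge1$ if $2^{j-1}b<U\le2^jb$. Levels run up to $J=\lceil\log_2w\rceil$. For a multi-index $k=(k_0,\dots,k_J)$, define
$$W_{\ell,k}(x)=\Big(\prod_jk_j!\Big)\sum_I\Big(\prod_{i\in I}U_{x,i}\Big)\mathbf 1\{\text{the record of $x$ without the blocks in $I$ has label }\ell\}.$$
Here $U_{x,i}$ counts $x$ in block $i$, and $I$ ranges over sets of retained blocks containing $x$, with exactly $k_j$ of level $j$. The terms with $|k|=1$ form a block version of WingIt. Higher orders are analogues of the higher-moment formulas of Good (1953).

We next approximate the capping function by a power series. Set $T_j=2^{-j}\sqrt{D/b}$ and $\operatorname{sinc}y=(\sin y)/y$. Let $\chi_j$ have the Jackson density $\frac3{8\pi}\operatorname{sinc}^4(y/4)$. Given $\vartheta\in[0,\infty)^{J+1}$, draw independently
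$$\Theta_j=\begin{cases}0&\text{with probability }\operatorname{sinc}^2(T_j\sqrt{\vartheta_j}/2),\\(\sqrt{\vartheta_j}+\chi_j/T_j)^2&\text{otherwise.}\end{cases}$$
With $F(y)=\min\{y,ma,R_\ell\}$, define
$$G(\vartheta)=\mathbb E\,F\Big(\sum_j\Theta_j\Big).\tag{2}$$
By Lemma 3, $G(\vartheta)=\sum_{k\ne0}c_{\ell,k}(a)\prod_j\vartheta_j^{k_j}$. Our estimate of $M_\ell(a)$ is the finite sum
$$\widehat M_\ell(a)=\frac1m\sum_x\sum_{k\ne0}c_{\ell,k}(a)W_{\ell,k}(x),$$
which is continuous in $a$.

### 3.3 Combined estimator

In Settings A and B, maximize
$$\sum_{\zeta\in\mathcal L}\widehat M_\zeta(a_\zeta)+\sum_{x:\ell_x=*}\min\{\widetilde N_x/m,\ a_{N_x}\}\tag{3}$$
over $a_\zeta\in[0,1]$ with $a_0=0$ and $\sum_{\zeta\ge1}\varphi_\zeta a_\zeta=1$. Output the natural distribution $\widehat q_x=a_{N_x}$.

In Setting C, give mass zero to empty records and mass $\widetilde N_x/m$ to symbols labeled $*$. Give each symbol labeled $\ell$ a value $a\in[0,1]$ that minimizes $a\cdot\#\{x:\ell_x=\ell\}-2\widehat M_\ell(a)$.

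## 4 Main results

**Theorem 1.** *Let $\tau\ge1$ and $\eta=\min\{1,\tau/\log n\}$.*

*(a) We have $\mathcal E_1(n,\mathcal P_\tau)\asymp\sqrt\eta$.*

*(b) For every $c\in(1,2)$, if $n\ge C_c$ and $\tau\ge C_c\log\log n$, then*
$$\mathcal E_c(n,\mathcal P_\tau)\ge\frac1{C_c}\sqrt{\frac\eta{\log(e/\eta)}}.$$

*Both lower bounds hold already for hidden Markov models.*

By part (a), matching the oracle to a small additive error $\epsilon$ takes $\exp(\Theta(\tau/\epsilon^2))$ observations. By both parts, for each fixed $c\in[1,2)$,
$$\mathcal E_c(n,\mathcal P_{\tau_n})\to0\quad\Longleftrightarrow\quad\tau_n=o(\log n).$$
In view of (1), two is exactly the smallest factor attainable with a sample size polynomial in $\tau$. The usual heuristic of replacing $n$ by $n/\tau$ fails here, since dependence divides $\log n$ by $\tau$.

**Theorem 2.** *(a) If $n\ge\tau^2\log^3n$, then*
$$\mathcal E_1(n,\mathcal M_\tau)\lesssim\frac1{\sqrt{\log(n/\tau^2)}}.$$
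*(b) For every $c\ge1$, if $n\ge C_c$ and $\tau\ge C_c\sqrt n$, then $\mathcal E_c(n,\mathcal M_\tau)\ge1/C_c$.*

No reversibility is assumed. At $\tau=1$, the hard instances for Theorem 1(a) are i.i.d. Hence, for fixed $\delta>0$ and all $\tau\le n^{1/2-\delta}$, Markov dependence changes the minimax regret by at most a constant factor. For comparison, (1) is informative only when $\tau\ll n^{1/3}$.

**Theorem 3.** *(a) For each $\tau\ge1$, there is an estimator such that every $P\in\mathcal P_\tau$ satisfies*
$$\mathbb E\|\pi-\widehat q\|_1\le\mathsf{opt}^{\rm loc}+C\sqrt{\frac{\tau\log\log n}{\log n}}.$$
*(b) For every $c\ge1$, every $n\ge C_c$ and every estimator, some $P\in\mathcal M_{16}$ satisfies*
$$\mathbb E\|\pi-\widehat q\|_1\ge c\cdot\mathsf{opt}^{\rm rel}+1/C_c.$$

Part (b) shows that the theorem of Valiant and Valiant (2016) has no literal extension to Markov chains, because transitions can encode the names of the states. Part (a) shows that a symbol's own pattern of visits can still be used optimally.

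All three upper bounds follow from control of one quantity,
$$\Delta=\sum_{\ell\in\mathcal L}\sup_a|\widehat M_\ell(a)-M_\ell(a)|+\sum_{x:\ell_x=*}\Big|\frac{\widetilde N_x}m-\pi_x\Big|+\sum_x\pi_x\mathbf 1\{V_x\le z,\ \widetilde N_x\ne N_x\}.$$

**Proposition 1.** *In Settings A, B and C, respectively, $\mathbb E\Delta$ is at most a constant times*
$$\sqrt{\frac\tau{\log n}},\qquad\frac1{\sqrt{\log z}},\qquad\sqrt{\frac{\tau\log\log n}{\log n}}.$$

The next lemma explains the gap between Theorems 1 and 2. In a hidden Markov model, a symbol can be seen through isolated occurrences while much of its mass lies in rare bursts. In a Markov chain, all clusters of visits to a state have a common scale.

**Lemma 1.** *In Setting B, suppose $n^{-4}\le\pi_x\le1/(24w)$, and let $U_x$ count $x$ in one block. There is $p_x\in(0,1]$ such that, for all $k\ge1$,*
$$\mathbb P(U_x>k\mid U_x\ge1)\le(1-p_x)^k,\qquad\mathbb P(U_x=k\mid U_x\ge1)\le6p_x.$$

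## 5 Proofs

Let $\mathbb P_0$ denote the *ideal model*, in which the retained blocks are $\mathrm{Poi}(B_0)$ independent copies of $(X_1,\dots,X_w)$. They form a Poisson process $\Pi$ whose intensity $\nu$ has total mass $B_0$. We use the Mecke formula and the Poincaré inequality (Last and Penrose, 2017, Theorems 4.4 and 18.7):
$$\mathbb E\sum_{(y_1,\dots,y_k)}f\Big(y,\Pi-\sum_i\delta_{y_i}\Big)=\int\mathbb Ef(y,\Pi)\,d\nu^k(y),\qquad 
\operatorname{Var}f(\Pi)\le\int\mathbb E\big(f(\Pi+\delta_y)-f(\Pi)\big)^2d\nu(y).$$
The sum is over ordered tuples of distinct points of $\Pi$. Lemma 5 transfers estimates from the ideal model to the true one.

Write $\theta_x=m\pi_x$ and $\lambda_x=B_0\mathbb P(U_x\ge1)$, so that $\theta_x/w\le\lambda_x\le\theta_x$. In the ideal model $V_x\sim\mathrm{Poi}(\lambda_x)$, and
$$\mathbb P_0(V_x\le v)\le\frac{v+1}{\lambda_x},\qquad\mathbb E_0\widetilde N_x=\theta_x,\qquad\operatorname{Var}_0\widetilde N_x=B_0\mathbb EU_x^2\le w\theta_x.\tag{4}$$
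In every setting $m\asymp n$, the Poisson variable exceeds $B$ with probability at most $e^{-n^{1/3}}$, and the expected number of discarded positions is $O(nz^{-5})$. In Settings A and C, $w$ is polylogarithmic and $|\mathcal L|\le n^{1/5}$. For Setting C, this follows from $|\mathcal L|\le(4w)^{\bar\zeta}$. In Setting B, $w\le\sqrt n\,z^{-15}$ and $|\mathcal L|\le zw$.

We also use the Hellinger bound
$$\mathsf{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|.\tag{5}$$

### 5.1 Upper bounds in Theorems 1 and 2

The objective (3) differs from $\sum_x\min\{\pi_x,a_{N_x}\}$ by at most $\Delta$, uniformly in $a$. Hence $\mathsf{TV}(\pi,\widehat q)\le\mathsf{opt}+2\Delta$, and Proposition 1 gives both bounds. For $\tau>\log n$, the upper bound in Theorem 1 is trivial. ∎

### 5.2 Proof of Proposition 1

Let $\mathcal Y=\{x:\pi_x\ge n^{-4}\}$. Call $x$ *heavy* if $\pi_x>w^{-3}$ in Settings A and C, or if $\pi_x>1/(24w)$ in Setting B. Put $u_x=(\mathbb EU_x^4/\mathbb EU_x)^{1/3}$. For non-heavy $x\in\mathcal Y$ in Setting B, Lemma 1 gives
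$$\lambda_x\asymp\theta_xp_x,\quad u_x\lesssim p_x^{-1},\quad\mathbb E[U_x^2\mid U_x\ge1]\lesssim p_x^{-2},\quad\mathbb E[U_x^{-1/2}\mid U_x\ge1]\lesssim\sqrt{p_x}.\tag{6}$$

**Size of the coefficients.** Define
$$\overline W_{\ell,k}=\frac{W_{\ell,k}}{\prod_j(k_j2^{j+1}b_\ell)^{k_j}},\qquad\bar c_k=\prod_j\frac{(8D2^{-j})^{k_j}}{k_j!},$$
with $0^0=1$. Suppose $W_{\ell,k}(x)\ne0$ for a label of scale $b$. Then $V_x\le z+|k|$. Moreover, the blocks of level $j$ contain $x$ at most $b+k_j2^jb$ times in total, and this is at most $k_j2^{j+1}b$ when $k_j\ge1$. Expanding the $k_j$-th powers of these totals gives
$$\sum_{\ell:b_\ell=b}\overline W_{\ell,k}(x)\le\mathbf 1\{V_x\le z+|k|\}.\tag{7}$$
Lemma 3 and the inequality $k^k/(2k)!\le1/k!$ yield
$$|c_{\ell,k}(a)|\prod_j(k_j2^{j+1}b_\ell)^{k_j}\le R_\ell\bar c_k,\qquad\sum_k2^{|k|}\bar c_k\le e^{32D}.\tag{8}$$

A symbol contributes to $\widehat M_\ell$ only if $V_x\ge2$. By (7), (8) and Lemma 5(b), symbols outside $\mathcal Y$ therefore contribute $O(1/n)$ in expectation, summed over labels. They contribute at most $n^{-3}$ to the $M_\ell$. We may thus restrict the first term of $\Delta$ to $\mathcal Y$.

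**Decomposition.** For a given $\ell$, let $\theta_{x,j}=B_0\mathbb E[U_x;\text{ level }j]$, so that $\sum_j\theta_{x,j}=\theta_x$. The Mecke formula gives
$$\mathbb E_0W_{\ell,k}(x)=\mathbb P_0(\ell_x=\ell)\prod_j\theta_{x,j}^{k_j}.$$
With sums over $x\in\mathcal Y$, it follows that
$$\begin{aligned}m\big(\widehat M_\ell(a)-M_\ell(a)\big)={}&\sum_kc_{\ell,k}(a)\sum_x\big(W_{\ell,k}(x)-\mathbb E_0W_{\ell,k}(x)\big)\\
&+\sum_x\big(\mathbb P_0(\ell_x=\ell)-\mathbf 1\{\ell_x=\ell\}\big)F(\theta_x)\\
&+\sum_x\mathbb P_0(\ell_x=\ell)\big(G(\theta_{x,0},\dots,\theta_{x,J})-F(\theta_x)\big)\\
&+\sum_x\mathbf 1\{\ell_x=\ell\}\big(F(\theta_x)-\min\{\theta_x,ma\}\big).\end{aligned}\tag{9}$$
The first two lines are fluctuations, the third is a bias, and the fourth is a truncation error. We bound each after taking the supremum over $a$ and summing over $\ell$.

**Bounding the bias.** For $j\ge1$ we have $\theta_{x,j}\le\theta_x\min\{1,(2u_x/(2^jb))^3\}$. Lemma 3 and a geometric summation give
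$$|G(\theta_{x,0},\dots,\theta_{x,J})-F(\theta_x)|\lesssim\min\Big\{\theta_x,\ \sqrt{\frac{\theta_x}D}\Big(\sqrt b+\frac{u_x}{\sqrt b}\Big)\Big\}.\tag{10}$$
By (4), each heavy symbol contributes $O(\theta_x\mathbb P_0(V_x\le z))=O(zw)$. Their total is $O(n/z)$ in every setting.

In Settings A and C, use $\tau\le b_{\ell_x}\le\tau+2\widetilde N_x$. Both $\mathbb P_0(V_x\ge1)$ and $\mathbb E_0\widetilde N_x^{1/2}$ are at most $\sqrt{\theta_x}$. The non-heavy symbols therefore contribute at most a constant times
$$D^{-1/2}\sum_x\theta_x\big(\sqrt\tau+u_x/\sqrt\tau\big)\lesssim m\sqrt{\tau/D}.$$
The last step uses Hölder's inequality and $\sum_x\theta_xu_x^3=B_0\sum_x\mathbb EU_x^4\lesssim m\tau^3$, from Lemma 4(b).

In Setting B, use $\widetilde N_x\le b_{\ell_x}\le2\widetilde N_x$. The total $\widetilde N_x$ is at least the count in the first block containing $x$. Hence (6) gives
$$u_x\,\mathbb E_0[\widetilde N_x^{-1/2};V_x\ge1]\lesssim p_x^{-1}\sqrt{\lambda_xp_x}\lesssim\sqrt{\theta_x}.$$
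By (10), the non-heavy symbols contribute $O(m/\sqrt D)$.

**Bounding the fluctuations.** Consider the following vectors, indexed by $\mathcal L$:
$$h_x=\big(R_\ell\overline W_{\ell,k}(x)\big)_\ell\qquad\text{and}\qquad h_x=\big(R_\ell\mathbf 1\{\ell_x=\ell,\ \theta_x>sR_\ell\}\big)_\ell,\quad s\in[0,1].$$
Write $\Phi(h)=\mathbb E\|\sum_{x\in\mathcal Y}(h_x-\mathbb E_0h_x)\|_1$. By (8), the first line of (9) contributes at most $\sum_k\bar c_k\Phi(h)$ for the first family. Since $F(\theta)=\int_0^{\min\{ma,R_\ell\}}\mathbf 1\{\theta>y\}\,dy$, the second line contributes at most $\int_0^1\Phi(h)\,ds$ for the second family.

In Settings A and C, both families satisfy $\|h_x\|_1\le5z^3$, by (7). One added block affects at most $w$ symbols. Lemma 5(c) gives $\Phi(h)\lesssim z^3\sqrt{|\mathcal L|nw}$. As $e^{32D}=n^{1/10}$, the total is $O(n^{3/4})$.

In Setting B, both families satisfy $\|h_x\|_1\le4z^2\widetilde N_x\mathbf 1\{V_x\le v\}$, with $v=z2^{|k|}$ and $v=z$ respectively. We claim that
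$$\|h_x\|_1\le\widetilde N_x\mathbf 1\{V_x\le v\}\ \text{ for all }x\quad\Longrightarrow\quad\Phi(h)\lesssim nvz^{-7}.\tag{11}$$
Since $e^{32D}=z$, this makes the total $O(nz^{-3})$. We prove (11) at the end of the subsection.

**Bounding the plug-in and truncation errors.** By Lemma 5(b), the last line of (9) and $m$ times the second term of $\Delta$ contribute at most $\mathsf P+O(1)$, where
$$\mathsf P=\sum_x\mathbb E_0\Big[|\widetilde N_x-\theta_x|\mathbf 1\{\ell_x=*\}+\theta_x\mathbf 1\{\ell_x\in\mathcal L,\ \theta_x>R_{\ell_x}\}\Big].$$
Each integrand is at most $2|\widetilde N_x-\theta_x|$. By (4) and Cauchy–Schwarz, heavy symbols contribute $O(n/z)$.

In Settings A and C, the integrand vanishes unless $\widetilde N_x+\theta_x>\bar\zeta$. The expected number of such symbols is at most $2m/\bar\zeta$. Non-heavy symbols have total variance $O(m\tau)$, by Lemma 4(b). Thus
$$\mathsf P\lesssim n\sqrt{\tau/\bar\zeta}.\tag{12}$$

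In Setting B, fix a non-heavy $x\in\mathcal Y$. By (4) and (6), the first summand has expectation at most
$$\sqrt{\operatorname{Var}_0(\widetilde N_x)\,\lambda_x/z}\lesssim\theta_x/\sqrt z.$$
The second requires both $V_x\le z$ and $1\le\widetilde N_x<\theta_x/z^2$. By (4) and Lemma 1, this has probability $O(\min\{z/\lambda_x,\lambda_x/z^2\})=O(z^{-1/2})$. A symbol outside $\mathcal Y$ contributes at most $\mathbb E_0[\widetilde N_x+\theta_x;V_x\ge2]\le2\theta_xn^{-3}$. Hence $\mathsf P\lesssim n/\sqrt z$.

**Bounding the effect of discarded positions.** We show that $\mathbb P(V_x\le z,\widetilde N_x\ne N_x)\lesssim z^{-2}$ for every $x$. This is immediate for $x\notin\mathcal Y$. For $\lambda_x>z^3$, it follows from (4) and Lemma 5(a).

Otherwise, let $s$ be the probability that $x$ appears in a given window of length $g$. A block contains $r=\lfloor z^5/2\rfloor$ such windows separated by gaps of length $g$. Mixing gives
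$$\tfrac12\min\{1,rs\}\le1-(1-s)^r\le\mathbb P(U_x\ge1)+r\alpha(g)\le2\lambda_x/B_0.$$
The right side is less than $1/2$, so $s\lesssim\lambda_x/(Bz^5)$. The discarded positions are independent of the process and are covered by $O(B)$ windows in expectation. Therefore $\mathbb P(\widetilde N_x\ne N_x)\lesssim Bs\lesssim z^{-2}$.

Adding these bounds, and dividing by $m$ where appropriate, proves the proposition.

**Proof of claim (11).** There are at most $24w$ heavy symbols, each with $\|h_x\|_1\le vw$. They contribute $O(vw^2)$, and we discard them.

Call a block *thin* for $x$ if $1\le U_x<z^{-7}/p_x$. Let $h'_x$, $V'_x$ and $\widetilde N'_x$ be computed after thin blocks are removed from the record of $x$. Under $\mathbb P_0$, the remaining blocks and the thin blocks of this record form independent Poisson processes. Their intensities $\lambda'_x$ and $\lambda''_x$ satisfy $\lambda''_x\lesssim z^{-7}\lambda'_x$, by Lemma 1. Consequently,
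$$\mathbb E_0\|h_x-h'_x\|_1\le2\,\mathbb E_0(\widetilde N_x-\widetilde N'_x)+2\lambda''_x\,\mathbb E_0[\widetilde N'_x;V'_x\le v]\lesssim\theta_xvz^{-7}.$$
Here the Mecke formula bounds the last expectation by $\theta_x\mathbb P_0(V'_x\le v-1)\le\theta_xv/\lambda'_x$. By Lemma 5(a), replacing $h$ with $h'$ changes $\Phi$ by $O(nvz^{-7})$.

Now add a block with counts $(U_x)$. It changes $h'_x$ only if $U_x\ge z^{-7}/p_x$, and then by at most $2\widetilde N'_x\mathbf 1\{V'_x\le v\}+U_x$ in $\ell_1$ norm. Conditionally on the added block, (6) bounds the $L^2$ norm of this quantity by $Cv/p_x+U_x\lesssim vz^7U_x$. Since $\sum_xU_x=w$, the total change has $L^2$ norm $O(vz^7w)$. Lemma 5(c), applied to $h'/v$, gives
$$\Phi(h')\lesssim vz^7w\sqrt{zwB_0}\le nvz^{-7}.\qquad∎$$

#### 5.2.1 Proof of Lemma 1

Start the chain at $x$. Let $p$ be the probability of no return within $w$ steps, and $d$ the probability of a visit to $x$ at some time in $(g,w]$. The first bound, with $p_x=p$, follows from the strong Markov property.

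The probability of no return within $g$ steps is at most $p+d$. On the event $\{U_x=k\}$, at least one of the following holds, since $w\ge3g$.

- The first and last visits are more than $g$ apart. This has probability at most $d\,\mathbb P(U_x\ge1)$.
- The last $g$ positions avoid $x$. By the strong Markov property at the $k$-th visit, this has probability at most $(p+d)\mathbb P(U_x\ge1)$.
- The first $g$ positions avoid $x$. The same bound holds, because the reversed chain has the same return-time law.

Thus $\mathbb P(U_x=k\mid U_x\ge1)\le3(p+d)$, and so $\mathbb E[U_x\mid U_x\ge1]\ge1/(6(p+d))$. It follows that $p+d\ge1/(6w)$ and $\mathbb P(U_x\ge1)\le6w\pi_x(p+d)$. Mixing now gives
$$d\le\mathbb P(U_x\ge1)+\frac{\alpha(g)}{\pi_x}\le\frac{p+d}4+n^{-36}\le\frac{p+d}2.$$
Hence $d\le p$, which proves the second bound. ∎

### 5.3 Lower bounds in Theorem 1

Notation in this subsection is local. Put $t=\min\{\tau,\log n\}$, so that $\eta=t/\log n$. For a small $\varepsilon>0$, set
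$$T=8\sqrt{\log n},\qquad h=\varepsilon/T,\qquad s=\varepsilon h.$$
The following lemma is proved in Section 5.3.1.

**Lemma 2.** *There is a random variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2\lesssim sh$ and $\mathbb E\xi^4\lesssim1$ such that*
$$\mathbb E|\xi-s|\le(1+C\varepsilon)s,\qquad\mathbb E\big[|\xi|;|\xi|\le h\big]\ge(2-C\varepsilon)s.$$
*For $0\le r\le\log n$, the mixtures $\mathrm{Poi}((r+\xi)^2)$ and $\mathrm{Poi}((r-\xi)^2)$ are within $O(n^{-3})$ in total variation.*

**The processes.** Give each $x\in[n^4]$ two rates $\beta_x,\lambda_x\ge0$. According to independent Poisson processes in continuous time, $x$ emits *singles* at rate $\beta_x$ and *bursts* at rate $\lambda_x$. A single is one copy of $x$. A burst is a geometric number of copies, supported on $\{1,2,\dots\}$ with mean $t$. Concatenate the emissions in order.

The current symbol and kind of emission form a Markov chain. At each step it restarts from a fixed law with probability at least $1/t$. Its stationary version therefore yields a hidden Markov model in $\mathcal P_\tau$, with
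$$\pi_x\propto\theta_x:=\beta_x+t\lambda_x.$$

**Reduction to a single symbol.** Our priors draw a uniform sign $\omega$, and then draw the pairs $(\beta_x,\lambda_x)$ i.i.d. They will satisfy
$$\mathbb E_\omega\sum_x\theta_x=n+n^{3/4},\qquad\mathbb E_\omega\sum_x\theta_x^2\le n\log^Cn.\tag{13}$$
The event that all rates vanish has exponentially small probability, and we ignore it.

Let $Y_x$ list the times and lengths of the emissions of $x$ during $[0,1]$, and let $\widehat N_x$ be their total length. The sign will enter only through burst rates $(r\pm\omega\xi)^2$, with an independent $\xi$ for each of $O(n)$ symbols in expectation. By Lemma 2, the laws of $(Y_x)_x$ under the two signs are within $O(n^{-2})$.

Delete the first $\lceil\sqrt n\rceil$ outputs and keep the next $n$. The result has the law of $X^n$ up to total variation $e^{-\sqrt n/t}$. By (13) and Chebyshev's inequality, with probability $1-O(n^{-1/3})$ it is determined by $(Y_x)_x$, and $N_x=\widehat N_x$ for all but $O(n^{3/4})$ symbols. Also $\mathbb E\|\pi-\theta/n\|_1\lesssim n^{-1/4}$.

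Given $\omega$, the pair $(\theta_x,Y_x)$ is independent of the other lists. The two possible laws of those lists share a component of mass $1-O(n^{-2})$. Conditioning on this component shows that every estimator satisfies
$$2\,\mathbb E\,\mathsf{TV}(\pi,\widehat q)\ge\frac{\mathsf L}n-O(n^{-1/5}),\qquad\mathsf L:=\inf_f\sum_x\mathbb E|\theta_x-f(Y_x)|.$$

For the oracle, take rules $\rho_\omega$ with $\rho_\omega(0)=0$ and $0\le\rho_\omega\le\log^Cn$. Normalizing $(\rho_\omega(N_x))_x$ gives a natural distribution. Given $\omega$, the sum $\sum_x\rho_\omega(\widehat N_x)$ has variance at most $n\log^Cn$. Hence $2\,\mathbb E\,\mathsf{opt}\le\mathsf U/n+O(n^{-1/5})$, where
$$\mathsf U:=\sum_x\mathbb E|\theta_x-\rho_\omega(\widehat N_x)|+\max_\omega\Big|\sum_x\mathbb E_\omega\big(\theta_x-\rho_\omega(\widehat N_x)\big)\Big|.$$
For $c\le2$ we conclude that
$$2\,\mathcal E_c(n,\mathcal P_\tau)\ge(\mathsf L-c\,\mathsf U)/n-O(n^{-1/5}).\tag{14}$$

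**Active symbols.** For $\mu\ge1$, a symbol of type $(\beta,\mu,\pm)$ has single rate $\beta$ and burst rate $(r\pm\omega\xi)^2$, where $r=\sqrt{\mu/t}$. Thus
$$\theta=\beta+\mu\pm2tr\omega\xi+t\xi^2.$$
Put $\gamma_\mu=2trs=\varepsilon^2\sqrt{\mu\eta}/4$ and $\theta^*=\beta+\mu\pm\omega\gamma_\mu$. Since $h/r\le\varepsilon$, Lemma 2 gives
$$\mathbb E_\omega|\theta-\theta^*|\le(1+C\varepsilon)\gamma_\mu,\qquad\mathbb E_\omega\theta=\beta+\mu+O(\varepsilon\gamma_\mu),\tag{15}$$
and the mean does not depend on $\omega$.

An estimator, which does not know $\omega$, pays almost twice as much. For any $f$ and any event $A$ determined by the symbol's singles,
$$\mathbb E\big[|\theta-f(Y)|;A\big]\ge(2-C\varepsilon)\,\mathbb P(A)\,\gamma_\mu.\tag{16}$$
To see this, condition on the singles and on $\xi=y$ with $|y|\le h$. The two signs give values of $\theta$ at distance $4tr|y|$. By (5), they give burst processes within total variation $2h\le\varepsilon$. The loss, averaged over signs, is therefore at least $(1-\varepsilon)2tr|y|$. Integrating with Lemma 2 proves (16).

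**Proof of part (b).** Let $L=\varepsilon^{-1}\log(e/\eta)$ and $\gamma=\gamma_L$. Each symbol has type $(L,9L,+)$ with probability $2K/n^4$, type $(6L,4L,-)$ with probability $3K/n^4$, and zero rates otherwise. Condition (13) fixes $K\asymp n/L$. The two targets are
$$\theta_1^*=10L+3\omega\gamma,\qquad\theta_2^*=10L-2\omega\gamma.$$
By (16), $\mathsf L\ge(2-C\varepsilon)\,12K\gamma$.

Let $\rho_\omega(j)=\theta_1^*$ for $1\le j\le3L$, and $\rho_\omega(j)=\theta_2^*$ for $j>3L$. The hypotheses allow us to assume $L/t\le\varepsilon$. An active symbol then has a burst with probability $O(\varepsilon)$. By Poisson tail bounds for its singles, it receives the other type's target with probability $O(\varepsilon)$, at cost $5\gamma$. It is unseen with probability at most $e^{-L}$, at cost $O(L)$, and $Le^{-L}\lesssim\varepsilon\gamma$.

Thus $\mathbb E_\omega|\rho_\omega(\widehat N)-\theta^*|\lesssim\varepsilon\gamma$ for both types. The two shifts cancel in the expected total mass, since $2K\cdot3\gamma=3K\cdot2\gamma$. By (15), $\mathsf U\le(1+C\varepsilon)\,12K\gamma$. Choose $\varepsilon$ to be a small multiple of $2-c$. As $K\gamma/n\asymp\varepsilon^2\sqrt{\eta/L}$, inequality (14) proves part (b).

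**Proof of the lower bound in part (a).** Let $\gamma=\gamma_1$. Each symbol is active of type $(4,1,+)$ with probability $K/n^4$. For an active symbol write $P_j=\mathbb P(\widehat N=j)$. Then $P_1\ge4P_0$ and $P_0\gtrsim1$. Conditioning on $\omega$ changes these probabilities by $O(n^{-3})$.

With probability $1/n$, a symbol is instead *faint*: it has no bursts and has single rate $\beta_0=KP_1/n^3$. All other symbols have zero rates. Condition (13) fixes $K\asymp n$. Put $\mathsf W=\sum_x\mathbb E[\theta_x;\widehat N_x\le1]$.

We bound $\mathsf L$ by splitting according to the count.

- When $\widehat N_x=0$, the posterior median of $\theta_x$ is zero, so the best $f$ loses the full mass.
- When $\widehat N_x=1$, the list $Y_x$ consists of one emission at a uniform time, whatever the rates. The expected numbers of active and faint symbols of this kind are $KP_1$ and $KP_1e^{-\beta_0}$. Use $|\theta-f|\ge e^{-\beta_0}(\theta-f)$ for the former and $|\beta_0-f|\ge f-\beta_0$ for the latter. The terms in $f$ cancel, and the full mass is lost up to $O(1)$.
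- An active symbol has at least two singles with probability $1-5e^{-4}>0.9$. On that event we apply (16).

Together these give
$$\mathsf L\ge\mathsf W+(1.8-C\varepsilon)K\gamma-O(1).$$

For the oracle, set $\rho_\omega(j)=\theta^*$ for $j\ge2$, and define $\rho_\omega(1)$ by
$$(1-P_0-P_1)\theta^*+2P_1\rho_\omega(1)=\mathbb E\theta+P_1,$$
where $\theta$ refers to an active symbol. This balances the expected total mass up to $O(1)$. It gives $\rho_\omega(1)=3+\frac52P_0/P_1+O(\gamma)$, which lies in $[0,4]$ for small $\varepsilon$. Active symbols have $\theta\ge4$. On the class $\widehat N=1$, the oracle's gain on active symbols thus cancels its loss on faint ones. By (15),
$$\mathsf U\le\mathsf W+(1+C\varepsilon)K\gamma+O(1).$$
For a small constant $\varepsilon$, inequality (14) gives $\mathcal E_1(n,\mathcal P_\tau)\gtrsim\sqrt\eta$. ∎

#### 5.3.1 Proof of Lemma 2

Fix an even real Schwartz function $v$ whose Fourier transform equals one on $[-1,1]$. Put
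$$\sigma_0=\delta_s-\delta_{-s}-\varepsilon(\delta_h-\delta_{-h}),\qquad\psi=\sigma_0*\big(Tv(T\,\cdot)\big),\qquad\sigma=\sigma_0-\psi(y)\,dy.$$
The measure $\sigma$ is odd, and its Fourier transform vanishes on $[-T,T]$. Since $\sigma_0$ annihilates quadratics, Taylor's theorem gives $|\psi(y)|\lesssim sh^2T^4(1+T|y|)^{-6}$. Hence
$$\int|y|^j|\psi(y)|\,dy\lesssim\varepsilon^2sT^{1-j},\qquad0\le j\le4.$$
Let the law of $\xi$ be the normalized positive part $\delta_s+\varepsilon\delta_{-h}+\psi_-(y)\,dy$ of $\sigma$. The normalizer lies in $[1,1+C\varepsilon]$. The laws of $\xi$ and $-\xi$ differ by a multiple of $\sigma$, so $\mathbb E\xi=0$. The other moment bounds follow from the last display.

Let $f_k(y)=e^{-y^2}y^{2k}/k!$. For real $u$ we have $|f_k(y+iu)|=e^{2u^2}f_k(\sqrt{y^2+u^2})$. Also $\int f_k(\sqrt{y^2+u^2})\,dy\le3$, as one sees by splitting at $|y|=1$ and substituting $\lambda=y^2+u^2$. Shifting the contour by $|\phi|/4$ gives $|\widehat f_k(\phi)|\le3e^{-\phi^2/8}$. Fourier inversion yields
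$$\Big|\int f_k(r+y)\,d\sigma(y)\Big|\lesssim e^{-T^2/8}=n^{-8}.$$
Sum over $k\le n^4$, and bound the remaining tails by Markov's inequality. ∎

### 5.4 Proof of Theorem 3(a)

The claim is trivial for $\tau>\log n$, so use Setting C. The identity $|\pi_x-a|=\pi_x+a-2\min\{\pi_x,a\}$ shows that, for any fixed values $a_\ell\in[0,1]$,
$$\|\pi-\widehat q\|_1\le\sum_{x:N_x=0}\pi_x+\sum_{x:\ell_x\in\mathcal L}|\pi_x-a_{\ell_x}|+4\Delta.\tag{17}$$

Fix a rule $\rho$ and put $\bar\rho=\min\{\rho,z^3/m\}$, extended by zero to sets not contained in $[n]$. For a label $\ell$, arrange its marks and $\mathrm{Poi}(B_0)$ empty blocks in uniformly random order. This produces a set $S^\ell$ of visit times. Choose $a_\ell=\mathbb E\bar\rho(S^\ell)$.

A symbol with $\theta_x>z^3$ has $|\pi_x-a_\ell|\le\pi_x$ and $\theta_x>R_\ell$. By (12), such symbols contribute $O(\sqrt{\tau/\bar\zeta})$ to the middle sum of (17), in expectation.

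Now let $\theta_x\le z^3$, and let $\widetilde S_x$ be the retained part of $S_x$. In the ideal model, given $\ell_x=\ell$, this set is generated like $S^\ell$ but with $\mathrm{Poi}(B_0-\lambda_x)$ empty blocks. Jensen's inequality and (5) give
$$|\pi_x-a_\ell|\le\mathbb E_0\big[|\pi_x-\bar\rho(\widetilde S_x)|\ \big|\ \ell_x=\ell\big]+\frac{z^6}{m\sqrt{B_0}}.$$
Average over labels, sum using $\sum_x\mathbb P_0(V_x\ge1)\le m$, and pass to the true model with Lemma 5(b). Replacing $\widetilde S_x$ by $S_x$ affects $O(nz^{-5})$ symbols in expectation, and so costs $O(z^{-2})$. Finally, $|\pi_x-\bar\rho|\le|\pi_x-\rho|$ for these symbols.

The expectation of (17) is therefore at most the risk of $\rho$ plus $O(\sqrt{\tau/\bar\zeta})+4\,\mathbb E\Delta$. Proposition 1 completes the proof. ∎

### 5.5 Proofs of Theorems 2(b) and 3(b)

Both proofs use a standard hypercube. Fix $\lambda\ge1$ and $\delta=1/(16\sqrt\lambda)$. Split $K$ symbols into quadruples, and let $p$ give the $i$-th quadruple the probabilities
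$$(1+\sigma_i\delta,\ 1-\sigma_i\delta,\ 1-\sigma_i\delta,\ 1+\sigma_i\delta)/K,\qquad\sigma_i\in\{\pm1\}.$$
For $4\lambda K$ independent draws, neighboring sign vectors have Kullback–Leibler divergence at most $1/4$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the minimax $\ell_1$ risk for $p$ from these draws is $\gtrsim\lambda^{-1/2}$.

**Theorem 2(b).** Put $t=A\sqrt n$ for a constant $A$, and choose $K$ with $\lambda K\le n/t\le2\lambda K$. Let the chain redraw its state from $p$ with probability $1/t$ and stay put otherwise. It lies in $\mathcal M_t$. With probability $1-o(1)$, the number $r$ of draws lies in $[\lambda K/2,4\lambda K]$. Every estimator thus has worst-case risk $\gtrsim\lambda^{-1/2}$, and the expected missing mass is at most $e^{-\lambda/4}+o(1)$.

Given $r$ and the drawn symbols, the holding times form a uniform composition of $n$ into $r$ parts. For observed $x\ne y$, select one holding time of each, and condition on all the other holding times. The two selected times split their sum uniformly, and at most one split makes $N_x=N_y$. Equality is therefore no more likely than the first selected time being one, which has probability $(r-1)/(n-1)$. Averaging gives $\mathbb P(N_x=N_y\ge1)\le1/t$.

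The oracle can give at least its true mass to every observed symbol with a unique count. Hence
$$\mathbb E\,\mathsf{opt}\le e^{-\lambda/4}+K/t+o(1)\le e^{-\lambda/4}+A^{-2}+o(1).$$
Choose $\lambda$ and then $A$ large in terms of $c$. ∎

**Theorem 3(b).** Choose an even $A$ such that $K=A^4$ satisfies $\lambda K\le n\le2\lambda K$. There are *ordinary* states $x\in[A]^4$ and *anchors* $(i,a)\in[4]\times[A]$. Take the quadruples to be $2\times2$ squares in the first two coordinates, so that all four marginals of $p$ are uniform.

From $x$, the chain moves to $(i,x_i)$ with $i$ uniform. The anchors have distinct holding probabilities, equally spaced in $[1/4,1/2]$. On leaving an anchor, the chain draws an ordinary state from $p$. Every two-step transition law dominates $p/8$, so $\alpha(t)\le\frac14(7/8)^{\lfloor t/2\rfloor}\le e^{-t/16}$.

The stationary masses of the anchors do not depend on the signs. On ordinary states, $\pi=\kappa p$ for a fixed $\kappa\ge1/3$. The trajectory can be simulated from $n$ draws from $p$. Every estimator therefore has worst-case risk $\gtrsim\lambda^{-1/2}$.

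Now consider the oracle under an arbitrary relabeling. With probability $1-o(1)$, there are at least $n/4$ completed visits to ordinary states, and every anchor is entered $\gtrsim n/A$ times. The oracle recognizes the anchors as the states that repeat immediately. It identifies each one by its holding probability, which can be estimated to within $O(\sqrt{A\log n/n})=o(1/A)$.

An ordinary state is then identified once it has been followed by all four of its anchors. The oracle gives identified states their true masses and all others zero. This yields
$$\mathsf{opt}^{\rm rel}\le4\big(1-\tfrac1{8K}\big)^{n/4}+o(1)\le4e^{-\lambda/32}+o(1).$$
Choose $\lambda$ large in terms of $c$. ∎

## 6 Discussion

The factor two of Nakul et al. (2025) is unavoidable for general mixing processes at polynomial sample sizes. For Markov chains it can be removed at essentially no cost in the mixing time. Processes with the same mixing rate can thus differ exponentially in the amount of data that competitive estimation requires.

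Some gaps remain. For $1<c<2$, our bounds differ by a factor $\sqrt{\log(e/\eta)}$. We do not know whether the $\log\log n$ in Theorem 3(a) is necessary, and Theorem 2 leaves a polylogarithmic window around $\tau=\sqrt n$. The estimators take an upper bound on $\tau$ as input. Their constants were chosen for the proofs, and we have not evaluated them numerically.

## Appendix A: Auxiliary technical lemmas

### A.1 A smoothing lemma

**Lemma 3.** *Let $F:[0,\infty)\to[0,R]$ be $1$-Lipschitz with $F(0)=0$, and define $G$ by (2). Then $G$ has an everywhere convergent power series whose coefficients satisfy $c_0=0$ and*
$$|c_k|\le R\prod_j\frac{(2T_j)^{2k_j}}{(2k_j)!}.$$
*Moreover,*
$$\Big|G(\vartheta)-F\Big(\sum_j\vartheta_j\Big)\Big|\lesssim\sum_j\min\Big\{\vartheta_j,\frac{\sqrt{\vartheta_j}}{T_j}\Big\}.$$

*Proof.* Consider $r\mapsto G(r_0^2,\dots,r_J^2)$, and expand according to which $\Theta_j$ are set to zero. Each term is a bounded function convolved with the densities of the remaining $\chi_j/T_j$, multiplied by factors $\operatorname{sinc}^2(T_jr_j/2)$ or their complements. In coordinate $j$, both the convolution and the factor have Fourier support in $[-T_j,T_j]$.

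The whole function is therefore entire of type $2T_j$ in coordinate $j$. It is even in each coordinate and bounded by $R$ on real arguments. Bernstein's inequality states that $\|f'\|_\infty\le T\|f\|_\infty$ for a bounded function of type $T$ (Boas, 1954, Chapter 11). Repeated application gives the coefficient bounds. Also $G(0)=F(0)=0$.

Finally, put $y=T_j\sqrt{\vartheta_j}$ and $\beta=\operatorname{sinc}^2(y/2)$. Since $\mathbb E\chi_j^2=12$,
$$T_j^2\,\mathbb E|\Theta_j-\vartheta_j|\le\beta y^2+(1-\beta)(7y+12)\lesssim\min\{y^2,y\}.$$
The Lipschitz property of $F$ completes the proof. ∎

### A.2 Repeated symbols

**Lemma 4.** *(a) For every set $\mathcal S$ of symbols, $\mathbb P(X_i=X_{i+t}\in\mathcal S)\le\max_{x\in\mathcal S}\pi_x+4\alpha(t)$.*

*(b) For $\mathcal S=\{x:\pi_x\le w^{-3}\}$, we have $\sum_{x\in\mathcal S}\mathbb EU_x^4\lesssim w\tau^3$ and $\sum_{x\in\mathcal S}\mathbb EU_x^2\lesssim w\tau$.*

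*Proof.* Let $f$ take independent uniform signs on $\mathcal S$ and vanish elsewhere. The covariance inequality of Ibragimov (1962) gives $\operatorname{cov}(f(X_i),f(X_{i+t}))\le4\alpha(t)$. Averaging over the signs proves (a).

The squares of $k$ distinct integers sum to at least $(k^3-k)/12$. Hence
$$\sum_{x\in\mathcal S}U_x^4=\sum_{i\le w}U_{X_i}^3\mathbf 1\{X_i\in\mathcal S\}\le w+16\sum_{i,j\le w}(i-j)^2\mathbf 1\{X_i=X_j\in\mathcal S\}.$$
By (a), the expectation is at most $w+32w\sum_{t=1}^w t^2(w^{-3}+4e^{-t/\tau})\lesssim w\tau^3$. The second bound follows from Hölder's inequality and $\sum_xU_x=w$. ∎

### A.3 Comparison with the ideal model

On a large alphabet, $\alpha$-mixing does not make whole blocks nearly independent in total variation. We therefore compare only two symbols at a time, in the spirit of the finite-valued coupling of Bradley (1983). The *mark sequence* of a symbol lists its marks in the retained blocks, followed by zeros.

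**Lemma 5.** *The following hold in each of the three settings.*

*(a) For any two symbols, the true and ideal joint laws of their mark sequences are within $n^{-30}$ in total variation.*

*(b) We have $\sum_{x\notin\mathcal Y}\mathbb P(V_x\ge2)\lesssim n^{-2}$. The total variation distances between the true and ideal laws of individual mark sequences sum to $O(n^{-2})$ over all symbols.*

*(c) For $x\in\mathcal Y$, let $h_x\in\mathbb R^{\mathcal L}$ be a function of the record of $x$ with $\|h_x\|_1\le n$. Suppose that adding an independent block in the ideal model changes $\sum_xh_x$ by a vector whose $\ell_1$ norm has second moment at most $H^2$. Then*
$$\mathbb E\Big\|\sum_{x\in\mathcal Y}(h_x-\mathbb E_0h_x)\Big\|_1\le\sqrt{|\mathcal L|(B_0H^2+1)}.$$

*Proof.* (a) The pair of marks in a block takes at most $n^2$ values. Apply the definition of $\alpha$ to each value. The joint law of this pair and the earlier pairs is then within $n^2\alpha(g)\le n^{-38}$ of the product law. Sum over blocks, and add the probability that the Poisson variable exceeds $B$.

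(b) Summed over $x\notin\mathcal Y$, the expected number of pairs of retained blocks containing $x$ is $O(n^{-2})$ in both models. In the true model this follows from Lemma 4(a). In the ideal model it follows from $\sum_{x\notin\mathcal Y}\lambda_x^2\le n^{-2}$. This proves the first assertion.

For $i\le B$, the probability that block $i$ is retained and gives $x$ a specified nonzero mark is the same in both models. The two laws of the mark sequence therefore differ by at most a constant times the expected numbers of pairs just considered, plus $w\pi_x\mathbb E(\mathrm{Poi}(B_0)-B)_+$. Sum over $x\notin\mathcal Y$, and use (a) with $|\mathcal Y|\le n^4$ for the other symbols.

(c) In the ideal model, the Poincaré inequality bounds the expected squared $\ell_2$ norm of the centered sum by $B_0H^2$. This squared norm is a sum of at most $n^8$ terms. Each depends on two symbols and is bounded by $4n^2$. By (a), passing to the true model changes its expectation by less than one. Cauchy–Schwarz over the coordinates gives the claim. ∎
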